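# ATTENTION SINKS IN A TWO-BLOCK TRANSFORMER: SHORT PROOFS FROM ONE COVARIANCE RECURSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trained Transformers often place most of their attention on the first token or on a recurring separator. A recent paper proves that gradient descent creates both kinds of attention sink in a two-block model. Its proofs follow four families of weight coordinates through a long series of comparisons. We give short, self-contained proofs of both theorems from one recursion, in which each attention score moves by a covariance. For the first token, the second iterate has a closed form, and the sink persists because a certain covariance is a sum of nonnegative terms. For separators, a single invariant reduces training to the growth of one scalar. The attention bounds, time bounds and sample size scaling are unchanged. The second proof also avoids a logarithmic lower bound on the number of separators that the earlier proof uses.

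## 1 INTRODUCTION

An *attention sink* is a token that receives a large share of the attention whatever its meaning (Xiao et al., 2024). Anonymous (2026) studied how sinks form when the second block of a two-block causal Transformer is trained on synthetic data. That paper has two main theorems. Theorem 4.2 says that, when all tokens are distinct, the first token holds attention at least $1-1/d$ from the second step onward. Theorem 4.4 says that a separator shared by all sequences collects attention at least $1-1/T$ within $N/(4\eta)$ steps.

The original proofs split both weight matrices into a residual part and an attention part. This gives four families of scalars, which in the separator setting obey twelve update formulas and are compared token by token. The conclusions, however, concern only the attention vector. We therefore ask:

*Can the two theorems be proved without following the individual weights?*

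We show that they can. Our contributions are the following.

- **One recursion for both datasets.** It uses only the Gram matrices of the hidden states and inner products of prediction residuals (Lemma A.1).
- **First token sink.** One identity gives the scores at step two. One termwise inequality then replaces the four-family induction and its case analysis (Appendix B).
- **Weak semantic token sink.** We compare two class averages in place of all pairs of tokens, and need one growth phase in place of two (Appendix C). A constant number $C$ of separators suffices. The original theorem asserts this, but its proof takes $C=\Omega(\ln T)$ at its Eq. (43).

No lemma of the earlier paper, and no other outside result, is assumed.

## 2 RELATED WORK

**Attention Sink.** Xiao et al. (2024) named the phenomenon, and Gu et al. (2025) examined when it appears in pre-training. Guo et al. (2024) traced it to mutual reinforcement between attention and values on a bigram task. Wu et al. (2025) and Chowdhury (2026) derived a bias toward early positions from causal masking, the latter through powers of the Cesàro averaging matrix.

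The closest work is Anonymous (2026), which contains the only earlier proofs of these two theorems that we know. The model, the data and the statements come from there. We also keep four of its ideas: computing two steps before proving persistence, using the symmetry between sequences, bounding the logits up to time $N/(4\eta)$, and exploiting the amplification of the shared token's score by the other sequences.

**Training Dynamics of Transformers.** Tian et al. (2023) analyzed common and distinct tokens in a one-layer model. Litman (2025) and Agarwal et al. (2025) interpreted the score gradient as a centered advantage. Varre et al. (2026) reduced gradient flow on freely trained scores and values to a two-vector system of replicator type, and proved order preservation and convergence to one-hot attention. Our recursion is a discrete relative of theirs, whose setting corresponds to an identity Gram matrix. Here the off-diagonal entries decide where the sink forms.

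Writing selection as a covariance goes back to Price (1970), and expressing iterates through a Gram matrix is standard in kernel methods. The kernel $1/\max(j,k)$ is familiar from the Cesàro operator (Brown et al., 1965).

## 3 PROBLEM SETUP

**Two-block Transformer.** There are $N$ sequences of length $n$. Sequence $i$ has one-hot tokens $x^i_1,\dots,x^i_n\in\mathbb R^d$ and a label $y_i\in[d]$. The labels are distinct.

The first block is causally masked and frozen, with zero query-key matrix and identity value matrix. It therefore averages prefixes. Concatenating its input and output gives

$$h^i_j=\Big(x^i_j,\ \frac1j\sum_{k\le j}x^i_k\Big)\in\mathbb R^{2d}.$$

Let $H^i$ have rows $h^i_1,\dots,h^i_n$. The second block has weights $W_{QK}\in\mathbb R^{2d\times2d}$ and $W_V\in\mathbb R^{2d\times d}$. Its scores, attention, logits and predicted probabilities are

$$z^i_j=(h^i_n)^\top W_{QK}h^i_j,\qquad a^i=\operatorname{softmax}(z^i),\qquad \hat x^i=(H^iW_V)^\top a^i,\qquad p^i=\operatorname{softmax}(\hat x^i).$$

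**Training algorithm.** Both matrices start at zero and follow gradient descent with step size $\eta>0$ on $-\frac1N\sum_i\ln p^i_{y_i}$. This is the setting of Assumption 4.1 in Anonymous (2026). We write $\tau=\eta/N$.

## 4 TRAINING DYNAMICS ANALYSIS OF ATTENTION SINKS

### 4.1 First Token Sink

**Dataset.** In $\mathcal D_1$ the length is $n=T\ge2$, no token occurs twice in the dataset, and $d\ge N(T+1)$.

**Theorem 4.1 (First Token Sink).** *Fix $0<c\le1/3$ and let $\ln d\ge8/c^2$. Train on $\mathcal D_1$ with $\eta=cNT\ln d$. Then*

$$a^i_1(t)\ge1-\frac1d\qquad\text{for all }i\in[N]\text{ and }t\ge2.$$

*Moreover, $a^i_1(t)$ is nondecreasing in $t$.*

This is Theorem 4.2 of Anonymous (2026) with explicit constants. That theorem is stated for $\eta=\Theta(NT\ln d)$ and proved for $c=1/3$ and large $d$. Remark B.1 recovers the numerical threshold on $d$ used there. It also shows that neither a restriction on $c$ nor one on $d$ can be omitted.

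### 4.2 Weak Semantic Token Sink

**Dataset.** In $\mathcal D_2$ each sequence has $C+1$ segments of length $T$, with one copy of a shared token $w$ between consecutive segments. Thus $n=(C+1)T+C$, and $w$ occupies the *weak* positions $\mathcal C=\{k(T+1):1\le k\le C\}$. The other positions are *unique*: their tokens occur only once among the inputs. In particular, $d\ge NCT$.

**Theorem 4.2 (Weak Semantic Token Sink).** *Let $C\ge300$, $T\ge4000$ and $N\ge10^5\,T^4\ln T$. Train on $\mathcal D_2$ with $\eta\le N/8$. Then there is a step $t\le N/(4\eta)$ at which*

$$\sum_{j\in\mathcal C}a^i_j(t)\ge1-\frac1T\qquad\text{for all }i\in[N].$$

This gives Theorem 4.4 of Anonymous (2026), which assumes sufficiently large $C,T=\Omega(1)$ and $N=\Omega(T^4\log T)$, with $\eta=O(1)$. We have not optimized the constants.

### 4.3 Compatibility of Attention Sinks with Prediction Accuracy

The same recursion confirms the earlier paper's conclusion that these sinks are benign.

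**Proposition 4.3.** *On either dataset, for every $\eta>0$ and $t\ge1$, the logit vector $\hat x^i(t)$ has its unique maximum at $y_i$.*

## 5 PROOF SKETCH

All sequences have the same attention vector $a$. Let $b_j$ be the inner product of the value at position $j$ with the prediction residual. Then $b$ is a weighted sum of Gram matrices applied to past attention vectors. Each score moves by the covariance, under $a$, of $b$ with a fixed vector.

### 5.1 Proof Sketch for First Token Sink

The Gram matrix is $U_{jk}=\delta_{jk}+1/\max(j,k)$. Its row sums decrease, which gives the first token a score gap of order at least $(\ln d)^2$ at step two. Afterwards the gap $z_1-z_j$ moves by a positive multiple of

$$\sum_{k\ge2}a_k\,(a^\top f-f_k)(b_1-b_k),\qquad f_k=U_{1k}-U_{jk}.$$

Once $a_1\ge1/2$, every factor is nonnegative.

### 5.2 Proof Sketch for Weak Semantic Token Sink

Let $\chi$ be the indicator vector of $\mathcal C$. Until the sink forms, the scores equal $\theta\chi$ up to an error $O(\theta/T)$, for a scalar $\theta=O(\ln T)$. Attention is therefore nearly uniform within each of the two classes. This makes the average of $b$ larger on the weak class, which increases $\theta$ and preserves the error bound. By time $N/(4\eta)$ we would have $\theta=\Omega(N/T^4)$, so the sink must already have formed.

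## 6 CONCLUSION

Both sink theorems follow from one recursion on positions. The first needs only a sign argument after two explicit steps, and the second needs only one invariant. Like the original results, ours concern a frozen first block and orthogonal tokens. Training the first block would make the Gram matrices vary in time, a case we do not treat.

## APPENDIX OVERVIEW

- **Appendix A** derives the recursion and proves Proposition 4.3.
- **Appendix B** proves Theorem 4.1.
- **Appendix C** proves Theorem 4.2.

## A BASIC CALCULATION

Treat $\mathcal D_1$ as the case $\mathcal C=\varnothing$. Let $\chi$ be the indicator vector of $\mathcal C$, and let $\pi_j=|\mathcal C\cap[j]|/j$. Separating the coordinates of $w$ from the others gives

$$H^i(H^m)^\top=S+\delta_{im}U,\qquad S=\chi\chi^\top+\pi\pi^\top,\qquad U_{jk}=\delta_{jk}(1-\chi_j)+\frac{|[\min(j,k)]\setminus\mathcal C|}{jk}.\tag{1}$$

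Both $S$ and $U$ have nonnegative entries. The entries of $S+U$ are at most $2$, since $\|h^i_j\|^2\le2$. Put

$$q=U_{nn}+S_{nn},\qquad \Lambda=U_{nn}+NS_{nn},\qquad g^i=e_{y_i}-p^i,\qquad b^i=H^iW_Vg^i.$$

Let $J(a)=\operatorname{diag}(a)-aa^\top$ be the softmax Jacobian. Then $f^\top J(a)b=\operatorname{Cov}_a(f,b)$, the covariance of $f_k$ and $b_k$ when $k$ has law $a$.

**Lemma A.1 (Covariance Recursion).** *The vectors $z^i,a^i,b^i$ do not depend on $i$, and*

$$\hat x^i(t)=\tau\sum_{s<t}\Big[\big(a(t)^\top Ua(s)\big)\,g^i(s)+\big(a(t)^\top Sa(s)\big)\sum_mg^m(s)\Big],\tag{2}$$

$$b(t)=\tau\sum_{s<t}(\nu_{st}U+\mu_{st}S)\,a(s),\tag{3}$$

$$z(t+1)=z(t)+\tau\,(qU+\Lambda S)\,J(a(t))\,b(t).\tag{4}$$

*Here $\nu_{st}=\langle g^i(s),g^i(t)\rangle\in[0,2]$ and $\mu_{st}=\sum_m\langle g^m(s),g^i(t)\rangle$.*

*Proof.* Given a permutation $\sigma$ of $[N]$, choose permutation matrices $P,Q$ with $Ph^i_j=h^{\sigma(i)}_j$ and $Qe_{y_i}=e_{y_{\sigma(i)}}$. The orthogonal map

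$$(W_{QK},W_V)\mapsto(PW_{QK}P^\top,\ PW_VQ^\top)$$

preserves the loss and fixes zero, so it fixes every iterate. Hence $z^{\sigma(i)}=z^i$, $g^{\sigma(i)}=Qg^i$ and $b^{\sigma(i)}=b^i$.

By the chain rule, one step adds $\tau\sum_m(H^m)^\top a\,(g^m)^\top$ to $W_V$ and $\tau\sum_mh^m_n\,(J(a)b)^\top H^m$ to $W_{QK}$. By (1), the first update gives

$$H^iW_V(t)=\tau\sum_{s<t}\sum_m(S+\delta_{im}U)\,a(s)\,g^m(s)^\top,$$

which implies (2) and (3). The second update adds $\tau\sum_m(S_{nn}+\delta_{im}U_{nn})(S+\delta_{im}U)J(a)b$ to $z$, which is (4).

Finally, $g^i$ is always positive at $y_i$ and negative elsewhere, with $\|g^i\|_1\le2$ and $\|g^i\|_\infty\le1$. Thus $0\le\nu_{st}\le2$. ∎

*Proof of Proposition 4.3.* In (2), the vector $g^i(s)$ has a positive coefficient and a unique maximum at $y_i$. The vector $\sum_mg^m(s)$ has a nonnegative coefficient. It is constant on the labels by symmetry, is negative elsewhere, and sums to zero. So it too is maximal at $y_i$. ∎

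## B FIRST TOKEN SINK

*Proof of Theorem 4.1.* Here $S=0$, $U_{jk}=\delta_{jk}+1/\max(j,k)$ and $q=1+1/T$. Write $U_j$ for the $j$-th row of $U$, and put $\lambda=\tau/T=c\ln d$.

**The first two steps.** Since $b(0)=0$, both $a(0)$ and $a(1)$ are uniform. The row sums of $U$ and their mean are

$$r_j=2+\sum_{l=j+1}^T\frac1l,\qquad \bar r=3-\frac1T\sum_{l=1}^T\frac1l<3.$$

By (2), $\hat x^i(1)=\lambda\bar r\,g^i(0)$, where $g^i(0)=e_{y_i}-\mathbf 1/d$. The entries of $g^i(1)$ sum to zero, so

$$\nu:=\nu_{01}=1-p^i_{y_i}(1)=\frac{d-1}{d-1+e^{\lambda\bar r}}\ge\frac{d-1}{2d-1}.\tag{5}$$

Now (3) and (4) give $b(1)=\lambda\nu r$ and $z(2)=q\nu\lambda^2\,U(r-\bar r\mathbf 1)$. Since $U_j-U_{j+1}=e_j-e_{j+1}+\frac{e_1+\dots+e_j}{j(j+1)}$, we obtain

$$z_j(2)-z_{j+1}(2)=\frac{q\nu\lambda^2}{j+1}\Big(1+\frac{r_1+\dots+r_j}{j}-\bar r\Big).\tag{6}$$

The bracket is at least $1$ because $r$ is decreasing. Also $q\ge d/(d-1)$, so $q\nu\ge1/2$. Thus the scores decrease with position, and $\Delta:=z_1(2)-z_2(2)\ge\lambda^2/4\ge2\ln d$. It follows that

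$$1-a_1(2)\le Te^{-\Delta}\le1/d.$$

**All later steps.** Let $t\ge2$, and suppose that $a_1(s)\ge1/2$ for $2\le s\le t$. Fix $j\ge2$ and put $f=U_1-U_j$. Then $f_1=2-1/j$, while $-1\le f_k\le1/2-1/j$ for $k\ge2$. Hence, for $2\le s\le t$,

$$a(s)^\top f\ \ge\ \frac12\Big(2-\frac1j\Big)-\frac12\ \ge\ \max(0,f_2,\dots,f_T).\tag{7}$$

As $j$ is arbitrary, the first entry of $Ua(s)$ is a largest one. This also holds for $s=0,1$, where $Ua(s)=r/T$. By (3), $b_1(t)\ge b_k(t)$ for every $k$. Together with (7), this gives, at time $t$,

$$\operatorname{Cov}_a(f,b)=\sum_{k\ge2}a_k\,(a^\top f-f_k)(b_1-b_k)\ge0.$$

By (4), no gap $z_1-z_j$ decreases. Thus $a_1(t+1)\ge a_1(t)$, and induction finishes the proof. ∎

**Remark B.1 (Constants).** The proof needs only $\Delta\ge\ln(Td)$. For every $\lambda>0$, (6) gives $\Delta=q\nu\lambda^2m_T/2$, where $m_T$ is the mean of the first $T$ harmonic numbers. This has three consequences.

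1. Anonymous (2026) takes $c=1/3$ and $\ln d\ge18(2d-1)/(q(d-1))$. Then $\ln d\ge24$, and (5) gives $\Delta\ge m_T\ln d$. For $T\ge8$ we have $m_T>2$. For $T\le7$ we have $m_T\ge5/4$ and $d^{1/4}>T$. Our proof therefore covers that threshold too.
2. The constant $1/3$ is the largest that works for all $T$. If $c>1/3$, fix $T$ with $c\bar r>1$ and let $d\to\infty$. Then $\nu\le d^{1-c\bar r}$, so $\Delta\to0$ and $a_1(2)\le1/2+o(1)$.
3. Some lower bound on $d$ is necessary. For $T=2$ and $d=3$, every step size gives $\Delta\le\frac{15}8\lambda^2e^{-9\lambda/4}<\ln2$, so $a_1(2)<2/3$.

## C WEAK SEMANTIC TOKEN SINK

Assume the hypotheses of Theorem 4.2. Put $t_*=\lfloor1/(4\tau)\rfloor\ge2$. From the definitions,

$$0\le\pi_j\le\frac1T,\qquad \pi_n=\frac Cn\ge\frac1{2T},\qquad \Lambda\ge\frac N{4T^2}\ge4T^2.\tag{8}$$

We need one estimate on the residuals and one on the Gram matrix.

**Lemma C.1.** *For $s<t\le t_*$ we have $1/2\le\mu_{st}\le2$.*

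*Proof.* We show by induction that all predicted probabilities are at most $3/d$ up to time $t_*$. If this holds before time $t$, the entries of $\sum_mg^m(s)$ lie in $[-3N/d,1]\subset[-1,1]$ for $s<t$. Then (2) bounds the logits in absolute value by $2\tau t\le1/2$, so the probabilities at time $t$ are at most $e/d$.

Expanding $g^m=e_{y_m}-p^m$ now shows that $\langle g^m(s),g^i(t)\rangle$ is within $6/d$ of $\delta_{im}$. Hence $|\mu_{st}-1|\le6N/d\le1/2$. ∎

Call a probability vector $u$ on $[n]$ *flat* if $u_j\le2u_k$ whenever $\chi_j=\chi_k$. Conditioning a flat vector on the weak class or on the unique class leaves it flat.

**Lemma C.2.** *If $u$ and $v$ are flat, then $u^\top(U+\pi\pi^\top)v\le1/(16T)$.*

*Proof.* The $k$-th of the $C$ weak positions is at least $kT$. The $k$-th of the $(C+1)T$ unique positions is at least $k$. Since $\sum_{k\le m}k^{-1/2}\le2\sqrt m$, the uniform average of $j^{-1/2}$ over either class is at most $2/\sqrt{CT}$.

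A flat vector therefore satisfies $\sum_ju_jj^{-1/2}\le4/\sqrt{CT}$. It also satisfies $u_j\le2/(CT)$ at unique positions. By (1), $U_{jk}\le\delta_{jk}(1-\chi_j)+(jk)^{-1/2}$, so

$$u^\top(U+\pi\pi^\top)v\le\frac2{CT}+\frac{16}{CT}+\frac1{T^2}\le\frac1{16T}.\qquad∎$$

*Proof of Theorem 4.2.* Let $A(t)=\chi^\top a(t)$, and suppose that $A(t)<1-1/T$ for all $t\le t_*$. Define

$$\theta(t)=\tau\Lambda\sum_{s<t}\operatorname{Cov}_{a(s)}(\chi,b(s)).$$

We prove by induction that, for $t\le t_*$,

$$\|z(t)-\theta(t)\chi\|_\infty\le\frac{32}T\,\theta(t).\tag{9}$$

Both sides vanish at $t=0$.

**The invariant keeps attention flat.** At any time $t\le t_*$ when (9) holds, we have $\theta\ge0$, and each weak score exceeds each unique score by at least $\theta/2$. Hence

$$T>\frac A{1-A}\ge\frac C{n-C}\,e^{\theta/2}.$$

With (8), this gives

$$A\ge\frac Cn\ge\frac1{2T},\qquad \theta\le2\ln(2T^2)\le5\ln T.\tag{10}$$

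Scores in the same class differ by at most $64\theta/T\le320(\ln T)/T\le\ln2$. So $a$ is flat.

**Flat attention increases $\theta$.** Let $t<t_*$ and assume (9) up to time $t$. By (3), $b(t)=\alpha\chi+\varepsilon$, where

$$\alpha=\tau\sum_{s<t}\mu_{st}A(s)\ge\frac{\tau t}{4T},\qquad \varepsilon=\tau\sum_{s<t}(\nu_{st}U+\mu_{st}\pi\pi^\top)\,a(s)\ge0.$$

These bounds use Lemma C.1 and (10). Since $\nu_{st},\mu_{st}\le2$, Lemma C.2 gives $u^\top\varepsilon\le\tau t/(8T)\le\alpha/2$ for every flat $u$.

Apply this to $a(t)$ conditioned on each class. The conditional mean of $b(t)$ lies in $[\alpha,2\alpha]$ on the weak class and in $[0,\alpha/2]$ on the unique class. The covariance $\operatorname{Cov}_a(\chi,b)$ is $A(1-A)$ times the difference of these means. Both $A$ and $1-A$ are at least $1/(2T)$, so $A(1-A)\ge1/(4T)$. Therefore

$$\theta(t+1)-\theta(t)\ge\frac{\tau\Lambda\alpha}{8T}\ge\frac{\Lambda\tau^2t}{32T^2}.\tag{11}$$

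**The invariant is preserved.** By (4), the increment of $z_j-\theta\chi_j$ is $\tau\operatorname{Cov}_a(f,b)$, where $f$ is the $j$-th row of $qU+\Lambda\pi\pi^\top$. By (8), $0\le f_k\le4+\Lambda/T^2\le2\Lambda/T^2$. Since $f,b\ge0$ and $a^\top b\le2\alpha$,

$$\tau\,|\operatorname{Cov}_a(f,b)|\le\tau\,\|f\|_\infty\,a^\top b\le\frac{4\tau\Lambda\alpha}{T^2}\le\frac{32}T\big(\theta(t+1)-\theta(t)\big).$$

This proves (9) at time $t+1$ and completes the induction.

**Contradiction.** Since $t_*\ge2$ and $\tau>1/(4(t_*+1))$, we have $\tau^2t_*(t_*-1)\ge1/72$. Summing (11) and using (8) gives

$$\theta(t_*)\ge\frac{\Lambda\,\tau^2t_*(t_*-1)}{64T^2}\ge\frac N{18432\,T^4}>5\ln T.$$

This contradicts (10). Hence $A(t)\ge1-1/T$ for some $t\le t_*\le N/(4\eta)$. By Lemma A.1, the same $t$ works for every sequence. ∎
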